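# An Arithmetic Obstruction to Greedy Overrelaxation in Maximum Margin Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The core vector machine for maximum margin discriminant analysis (MMDA) solves its quadratic programs by successive overrelaxation (SOR), always updating the variable that would change most. We determine the cost of this solver on each individual training set with distinct rational inputs, for a Gaussian kernel of rational width and in exact arithmetic. Reaching half of the optimal value $P$ takes $\Theta(P)$ updates without overrelaxation, and no choice of relaxation factors in $(0,2)$, even an adaptive one, improves this order. The constants depend on the training set and the width, but not on the regularization parameter $C\ge1$ or the earlier features. The cause is arithmetic: near a fixed positive semidefinite matrix with positive diagonal, greedy relaxation can make superlinear progress only if that matrix has a nonzero integer null vector. If the classes differ in size and the kernel is narrow, the third MMDA problem costs $\Theta(C)$ greedy updates but only $\Theta(\sqrt C)$ cyclic updates as $C\to\infty$. For a class of shifted random matrices, the constant in our general lower bound is polynomial in the dimension with high probability.**

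***Index Terms*—Feature extraction, core vector machines, successive overrelaxation, Gauss–Southwell rule, lower bounds.**

## I. Introduction

Maximum margin discriminant analysis (MMDA) [2] builds features from a sequence of support vector machines (SVMs) with orthogonal weight vectors. Tsang, Kocsor, and Kwok [1] made it scalable with the core vector machine (CVM) [3]. Their complexity analysis assumes a cubic-time solver for the quadratic program (QP) on each core set. Their implementation, Algorithm 3 of [1], instead uses successive overrelaxation (SOR) [4]. Following [5], it replaces the cyclic order of SOR by a greedy one.

Each of these two devices can save a great deal of work. For consistently ordered matrices, Young [6] showed that a well-chosen relaxation factor $\omega$ reduces the cost of cyclic SOR from the order of the condition number to its square root. Greedy selection goes back to Southwell [7], and can be much faster than random selection [8], [9]. It is natural to hope that tuning $\omega$ gives the solver of [1] both benefits.

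Existing analyses do not decide this. For an unconstrained problem with $n$ variables, unit diagonal, and smallest eigenvalue $\lambda$, a greedy update multiplies the optimality gap by at most $1-\omega(2-\omega)\lambda/n$ [10], [11]. This bound is best at $\omega=1$, but it is only an upper bound. The general bounds for cyclic SOR [12] also fail to show Young's speedup. Lower bounds for greedy [13] and cyclic [14] coordinate descent use specially constructed matrices, and so say little about a given data set. The accelerated greedy methods of [15] add a momentum sequence and are different algorithms.

In this paper, we prove lower bounds that hold instance by instance. They allow clipping, arbitrary tie-breaking, and relaxation factors chosen with full knowledge of the problem. We first show that greedy progress is at most linear in the number of updates near any positive semidefinite matrix that has a positive diagonal and no nonzero integer null vector. We then show that Gaussian-kernel MMDA satisfies this condition on *every* training set with distinct rational inputs, when the width is rational. Thus, overrelaxation gains at most a data-dependent constant factor on each of them. For unequal class sizes and narrow kernels, the cyclic order that [1] replaced is quadratically faster on the third feature as $C\to\infty$.

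Sections II and III review the QP and its solver. Section IV gives the lower bounds, Section V examines their sharpness, and Section VI concludes. The longer proofs are in Appendices I–V.

Throughout, a prime denotes transposition, $G_i$ is the $i$th row of $G$, and $e_i$ is the $i$th coordinate vector. We write $G\succeq0$ if $G$ is symmetric and positive semidefinite. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a=\Theta(b)$.

## II. Maximum Margin Discriminant Analysis

Let $(x_i,y_i)$, $i=1,\dots,m$, be the training set, with $y_i=\pm1$. As in the experiments of [1], the kernel is $\exp(-\|x-\tilde x\|^2/\beta)$. Let $\varphi$ be its feature map, and put $\Phi=[\varphi(x_1),\dots,\varphi(x_m)]$, $K=\Phi'\Phi$, and $Y=\operatorname{diag}(y)$. Given orthonormal features $U=[u_1,\dots,u_s]$, MMDA solves

$$\min\ \|w\|^2+b^2+C\|\xi\|^2\quad\text{s.t.}\quad y_i(w'\varphi(x_i)+b)\ge1-\xi_i,\quad U'w=0,$$

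and takes $w/\|w\|$ as the next feature. Denote the optimal value by $P$.

The dual has variables $z=(\alpha,\gamma)\in\mathbb R^m_+\times\mathbb R^s$. It maximizes $-2f(z)$, where

$$f(z)=\tfrac12z'Gz-p'z,\tag{1}$$

$$G=\begin{bmatrix}YKY+yy'+I/C&Y\Phi'U\\U'\Phi Y&I\end{bmatrix},\qquad p=\begin{bmatrix}\mathbf 1\\\mathbf 0\end{bmatrix}.\tag{2}$$

Its optimal value is $P$, and at the optimum $w=\Phi Y\alpha+U\gamma$ and $b=y'\alpha$. Note that

$$z'Gz=\|\Phi Y\alpha+U\gamma\|^2+(y'\alpha)^2+\|\alpha\|^2/C.\tag{3}$$

Large values of $P$ arise even though the Gaussian kernel separates the data. The features lie in the span of $\Phi$, so one of the first $m+1$ problems has $w=0$. If both labels occur, that problem has $P\ge C$. Section V shows that $P\asymp C$ can occur as early as the third problem.

## III. Successive Overrelaxation

Consider minimizing (1) over any product of $n$ closed intervals, where $G\succeq0$ has a positive diagonal. Put

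$$g(z)=Gz-p,\qquad \nu=\min_iG_{ii},\qquad \Lambda=\max_i\sum_j|G_{ij}|/G_{ii}.$$

An *update* of coordinate $i$ with factor $\omega$ changes $z_i$ by

$$\Delta_i^\omega(z)=\operatorname{clip}_i\big(z_i-\omega g_i(z)/G_{ii}\big)-z_i,$$

where $\operatorname{clip}_i$ projects onto the $i$th interval. *Cyclic SOR* updates the coordinates in turn with a fixed $\omega$, and one pass is called a *sweep*.

A *greedy run* is a feasible sequence $z^0,z^1,\dots$ in which update $t$ uses an arbitrary $\omega_t\in(0,2)$ and a coordinate maximizing $|\Delta_i^{\omega_t}(z^t)|$. Algorithm 3 of [1] is the case of constant $\omega_t$.

The CVM calls this solver repeatedly. A *CVM run* for (2) starts at $0$ or at some $e_i$ with $i\le m$. It consists of at most $m$ greedy runs on increasing subsets of the patterns, each warm-started by padding the previous result with zeros. A single greedy run from $0$ on the whole training set is a special case.

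## IV. Lower Bounds for Greedy Overrelaxation

When $\omega$ is near 2, an update is almost a reflection, and undoing it is a candidate of almost the same length. The greedy rule therefore cannot shorten its steps without dissipating energy. While the step length stays nearly constant, the iterates follow a walk on a scaled integer lattice. We first ask how far such a walk can travel.

### A. Rigid Matrices

A *walk* in $\mathbb Z^n$ has steps of the form $\pm e_i$. We call $i$ the *direction* of the corresponding edge.

*Definition 1:* A walk is *$\delta$-flat* for $G$ if

$$|G_i(\mu-\tilde\mu)|\le\delta G_{ii}$$

whenever $\mu$ and $\tilde\mu$ are midpoints of two of its edges with the same direction $i$. For $\delta\in(0,1]$ and a positive integer $M$, the matrix $G$ is *$(\delta,M)$-rigid* if the endpoints of every $\delta$-flat walk are at $\ell_\infty$-distance less than $M$.

Rigidity is preserved by decreasing $\delta$, increasing $M$, and passing to principal submatrices. Appendix I proves two sufficient conditions for it. The first is the more general tool here, while the second gives explicit constants.

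*Property 1:* Suppose that $G_0\succeq0$ has a positive diagonal and no nonzero integer null vector. Then, for some $\delta$ and $M$, all matrices in a neighborhood of $G_0$ are $(\delta,M)$-rigid.

*Property 2:* If $|G_{ii}+\sum_{j\ne i}a_jG_{ij}|>\delta G_{ii}$ for all $i$ and all $a_j\in\{0,\pm1\}$, then $G$ is $(\delta,2)$-rigid.

### B. Linear Growth of the Objective

Suppose that update $t$ of a greedy run acts on coordinate $i$. Define

$$\ell_t=\|z^{t+1}-z^t\|,\qquad d_t=|g_i(z^t)|/G_{ii},$$

$$c_t=\min(\ell_t,\,2d_t-\ell_t),\qquad \rho_t=\max_j|\Delta_j^{\omega=2}(z^t)|.$$

Moves of length $0$ and $2d_t$ both leave $f$ unchanged, and $c_t$ is the distance to the nearer of them. Each $|\Delta_j^\omega|$ is the minimum of $\omega|g_j|/G_{jj}$ and the available room in the interval. Hence

$$\omega_t\rho_t/2\le\ell_t\le\omega_td_t,\qquad \ell_t\le\rho_t\le2d_t.\tag{4}$$

The classical energy identity for relaxation then gives

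$$f(z^t)-f(z^{t+1})=\tfrac12G_{ii}\ell_t(2d_t-\ell_t)\ \ge\ \nu\max\left\{\frac{c_t^2}{2},\ \frac{c_t\rho_t}{4},\ \frac{\omega_t(2-\omega_t)\rho_t^2}{8}\right\}.\tag{5}$$

The main estimate bounds the distance traveled in terms of the $c_t$, which can be far smaller than the step lengths.

*Lemma 1:* Let $G$ be $(\delta,M)$-rigid and put $R=55\Lambda^2M^2/\delta$. Every greedy run satisfies

$$\|z^T-z^0\|_\infty\le R\Big(\rho_T+\sum_{t<T}c_t\Big).$$

*Theorem 1:* Under the same assumptions, every greedy run satisfies

$$f(z^0)-f(z^T)\le19R^2\,\|g(z^0)\|_1^2\,T/\nu.$$

Both proofs are in Appendix II. The bound involves neither the relaxation factors nor the smallest eigenvalue of $G$.

### C. Application to MMDA

*Theorem 2:* Fix a training set whose inputs are distinct and have rational coordinates, and fix a rational $\beta>0$. There is a constant $A$, depending only on these data, such that the following hold for all $C\ge1$ and all orthonormal $u_1,\dots,u_s$ with $0\le s\le m$.

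1) After $T$ updates in total, every CVM run has dual objective at most $A(T+1)$. Thus, reaching $P/2$ takes at least $P/(2A)-1$ updates.
2) The greedy run on the whole training set with $z^0=0$ and $\omega_t=1$ reaches $P/2$ within $AP$ updates.

Inputs stored in floating point are rational. So is the width used in [1], which is their mean squared distance. The $u_q$ may be exact or approximate MMDA features.

The key step is that all the matrices (2) are rigid with common parameters. For each $s$, they belong to the compact family

$$N+\begin{bmatrix}yy'+\tau I&0\\0&0\end{bmatrix},\qquad N=\begin{bmatrix}YKY&B\\B'&I\end{bmatrix}\succeq0,\quad 0\le\tau\le1,$$

in which $B$ and $\tau$ vary. By Property 1 and compactness, it suffices to show that no member has a nonzero integer null vector $(\alpha,\gamma)$.

Suppose that one does. Both summands are positive semidefinite, so $y'\alpha=0$, $YKY\alpha=-B\gamma$, and $\gamma=-B'\alpha$. The integer vector $a=Y\alpha$ is therefore nonzero, and satisfies

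$$\mathbf 1'a=0,\qquad a'Ka=\gamma'\gamma\in\mathbb Z.$$

For $r>0$, let $n_r$ be the sum of $a_ia_j$ over the ordered pairs with $\|x_i-x_j\|^2/\beta=r$. Then $a'Ka=a'a+\sum_rn_r\exp(-r)$. The finitely many exponents are rational, so they have a common denominator $D$. By Hermite's theorem that $e$ is transcendental [16], so is $\exp(-1/D)$. Hence every $n_r$ vanishes. But then

$$0=(\mathbf 1'a)^2=a'a+\sum_rn_r=a'a,$$

a contradiction. Appendix III completes the proof of Theorem 2.

## V. Sharpness of the Bounds

### A. Greedy Versus Cyclic Order

For nearly singular problems, we can also determine the dependence on the accuracy and on the relaxation factors. Fix a singular $G_0\succeq0$ with positive diagonal, and a vector $p$ not orthogonal to its null space. As $\lambda\to0$, let

$$G=G_0+O(\lambda),\qquad G\succeq\lambda I,\qquad\|z^0\|=O(1).$$

We allow two kinds of feasible set:

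- (a) There are no constraints.
- (b) The constraints are $z_1,\dots,z_m\ge0$. The null space of $G_0$ is spanned by a vector $v_0$ whose first $m$ entries are positive, and $p'v_0>0$.

Write $E_t=f(z^t)-\min f$ and $S_T=\sum_{t<T}\omega_t(2-\omega_t)$.

*Theorem 3:* In either case, there is a constant $A$ such that the following hold for all sufficiently small $\lambda$ and all $\epsilon\in(0,1/2]$.

1) Suppose that $G_0$ has no nonzero integer null vector. A greedy run has $E_T\le\epsilon E_0$ if $S_T\ge A\lambda^{-1}\log(1/\epsilon)$, and only if $S_T\ge A^{-1}\lambda^{-1}\log(1/\epsilon)$.
2) Suppose that the null space of $G_0$ is a line. Cyclic SOR with $\omega=2/(1+\sqrt\lambda)$ reaches $\epsilon E_0$ within $A\lambda^{-1/2}\log(1/\epsilon)$ updates.
3) With any order and any factors in $(0,2)$, reaching $E_0/2$ takes at least $A^{-1}\lambda^{-1/2}$ updates.

Part 1 shows that the factor $\omega(2-\omega)$ in [10], [11] describes the true rate on each such family. In particular, taking $\omega$ close to 2 slows the greedy method down. Part 2 gives Young's rate without consistent ordering.

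*Corollary 1:* Take a training set as in Theorem 2, with two nonempty classes of different sizes, and fix a sufficiently small rational $\beta$. Let $u_1,u_2$ be the first two exact MMDA features, and solve the third problem on the whole training set from $z^0=0$. As $C\to\infty$, we have $P\asymp C$, and the number of updates needed for $E_T\le\epsilon E_0$, with $\epsilon\le1/2$, is

$$\Theta\!\left(\frac{C\log(1/\epsilon)}{\omega(2-\omega)}\right)$$

for the greedy solver with constant factor $\omega$. For cyclic SOR with a suitable factor, it is $O(\sqrt C\log(1/\epsilon))$.

Theorem 3 and Corollary 1 are proved in Appendix IV.

### B. Integer Null Vectors

The arithmetic hypothesis cannot be dropped. Let $G$ be $2\times2$, with unit diagonal and off-diagonal entries $-(1-\lambda)$. Its limit has the null vector $(1,1)'$. Take $p=e_1$, $z^0=0$, and no constraints. Define $q\in(0,1)$ by $1-\lambda=2q/(1+q^2)$, and use Young's factor $\omega=1+q^2$.

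Alternating updates satisfy $\ell_{t+1}=2q\ell_t-q^2\ell_{t-1}$, with $\ell_{-1}=0$ and $\ell_0=\omega$. Thus $\ell_t=\omega(t+1)q^t$. Repeating a coordinate would change it by only $q^2\ell_t<\ell_{t+1}$, so the alternating run is greedy. Each decrease of $f$ is the same multiple of $\ell_t^2$, and $1-q\asymp\sqrt\lambda$. The gap is therefore halved in $O(\lambda^{-1/2})$ updates.

### C. Dependence on the Dimension

Property 1 does not bound $R$ in terms of $n$. For random matrices, such a bound is available.

*Theorem 4:* Let $W$ be a symmetric $n\times n$ matrix with zero diagonal, where $n\ge3$. Suppose that its entries above the diagonal are independent, lie in $[-1,1]$, and have densities at most $\phi$. With probability at least $1-1/(2n)$, all the matrices $\kappa I+W$ with $3\le\kappa\le n$ are $(\delta,2n)$-rigid, where $\delta^{-1}=9\phi^2(2n)^{19}$.

The proof is in Appendix V. The shift may depend on $W$. If $\lambda_{\min}(W)\le-3$, we can thus choose it so that the smallest eigenvalue is any $\lambda\in(0,1]$. Start an unconstrained greedy run with its error equal to a corresponding unit eigenvector. Then $E_0=\lambda/2$ and $\|g(z^0)\|_1^2\le n\lambda^2$. On the event of Theorem 4, Theorem 1 shows that halving the gap takes at least $1/(\lambda\operatorname{poly}(n,\phi))$ updates.

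## VI. Conclusion

On each training set with distinct rational inputs and a Gaussian kernel of rational width, tuning the relaxation factors improves the greedy solver of [1] by at most a constant factor in the time to reach half of the optimum. On the instances of Corollary 1, cyclic order gives a quadratic improvement, and no order gives more.

These results count updates in exact arithmetic, and their force lies in the regime of large $C$. They do not conflict with the experiments of [1], which fix $C=1$. We have not bounded the constant of Theorem 2 in terms of $m$, and the random model of Theorem 4 is not a model of MMDA matrices. A polynomial bound for random training sets remains open. So does a description of exactly which matrices with integer null vectors allow acceleration.

## Appendix I: Proofs of Properties 1 and 2

Call a self-avoiding walk a *path*. Translating a walk, taking a subwalk, and erasing loops all preserve flatness.

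*Proof of Property 1:* Suppose that $G_0$ has arbitrarily long $0$-flat paths. Choose a minimal set $\mathcal I$ of directions that supports arbitrarily long ones. By minimality, there is an $L$ such that any $L$ consecutive edges of a $0$-flat path with directions in $\mathcal I$ use every direction in $\mathcal I$.

Take such a path with at least $L$ edges, and fix $i\in\mathcal I$. All midpoints $\mu$ of its edges in direction $i$ give the same value of $(G_0)_i\mu$. Every vertex $k$ is within $\ell_1$-distance $L$ of one of these midpoints. Hence $(G_0)_ik$ takes a number of values that is bounded independently of the path.

A sufficiently long path therefore has vertices $k\ne\tilde k$ with $(G_0)_i(k-\tilde k)=0$ for all $i\in\mathcal I$. The integer vector $a=k-\tilde k$ is supported on $\mathcal I$, so $a'G_0a=0$. As $G_0\succeq0$, it follows that $G_0a=0$, a contradiction.

Thus, for some $M$, no path with $M$ edges is $0$-flat for $G_0$. There are finitely many such paths up to translation. By continuity, there is a $\delta>0$ such that none is $\delta$-flat for any matrix near $G_0$. A walk whose endpoints are at distance at least $M$ contains such a path after loop erasure, and so cannot be $\delta$-flat. ∎

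*Proof of Property 2:* If the steps in every direction alternate in sign, the endpoints are at distance at most 1. Otherwise, take the first step that has the same sign as the preceding step in its direction $i$. The midpoints of these two steps differ by $\pm1$ in coordinate $i$, and by $0$ or $\pm1$ in every other coordinate. By hypothesis, the walk is not $\delta$-flat. ∎

## Appendix II: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* A run is stationary once $\rho_t=0$, so assume that $\rho_t>0$ for $t<T$. Call update $t$ *long* if $\ell_t>d_t$, and *short* otherwise.

*1) A potential.* The function $\Delta_j^{\omega=2}(z)$ is the median of $-2g_j(z)/G_{jj}$ and the signed distances from $z_j$ to the ends of its interval. It is therefore $2\Lambda$-Lipschitz in the $\ell_\infty$ norm. A short update has $\ell_t=c_t$, and so $\rho_{t+1}\ge\rho_t-2\Lambda c_t$.

For a long update, (4) gives

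$$\ell_t\le\rho_t\le2d_t=\ell_t+c_t.\tag{6}$$

Updating the same coordinate again with factor 2 would move it back by $2(\ell_t-d_t)=\ell_t-c_t$. This move stays within the segment just traversed, so it is not clipped. Hence $\rho_{t+1}\ge\ell_t-c_t\ge\rho_t-2c_t$.

In both cases, $\psi_t=\rho_t+5\Lambda\sum_{j<t}c_j$ satisfies

$$\psi_{t+1}-\psi_t\ge|\rho_{t+1}-\rho_t|+c_t.\tag{7}$$

*2) One time window.* Put $\eta=\delta/(5\Lambda M)$. Given a time $a<T$, let $b\le T$ be the last time with $\psi_b-\psi_a\le\eta\rho_a$. Define a walk from $k^a=0$ by adding $\pm e_i$ for each long update, according to its coordinate and sign. Short updates leave $k^t$ unchanged.

We show by induction that $\|k^t\|_\infty\le M-1$ for $a\le t\le b$. The induction hypothesis gives $\|k^j\|_\infty\le M$ for $a\le j\le t$. By (6), the vector $z^j-z^a$ differs by at most $\sum_{a\le u<j}c_u$ from

$$\sum_{a\le u<j}\rho_u(k^{u+1}-k^u)=\rho_ak^j+\sum_{a\le u<j}(\rho_{u+1}-\rho_u)(k^j-k^{u+1}).$$

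It follows from (7) that

$$\|z^j-z^a-\rho_ak^j\|_\infty\le2M\eta\rho_a.\tag{8}$$

Consider a long update $j<t$ in direction $i$, whose lattice edge has midpoint $\mu$. At distance $d_j$ from $z^j$, this update passes a point where $g_i=0$. By (6) and (7), $|2d_j-\rho_a|\le\eta\rho_a$. By (8), that point is within $\frac52M\eta\rho_a$ of $z^a+\rho_a\mu$. Comparing two long updates in direction $i$ gives

$$|G_i(\mu-\tilde\mu)|\le5M\eta\Lambda G_{ii}=\delta G_{ii}.$$

The walk up to time $t$ is thus $\delta$-flat, and rigidity completes the induction.

*3) Summing the windows.* By (8), $\|z^b-z^a\|_\infty\le(M-\frac35)\rho_a$. If $b=T$, this is at most $M\psi_T$. If $b<T$, then $\ell_b\le\rho_b\le\frac65\rho_a$, and the choice of $b$ gives

$$\|z^{b+1}-z^a\|_\infty\le2M\rho_a\le(2M/\eta)(\psi_{b+1}-\psi_a).$$

Start the first window at $0$ and each later one at the preceding $b+1$. Summing yields

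$$\|z^T-z^0\|_\infty\le(2M/\eta+M)\psi_T\le11\Lambda M^2\psi_T/\delta.$$

Finally, $\psi_T\le5\Lambda(\rho_T+\sum_{t<T}c_t)$. ∎

*Proof of Theorem 1:* Let $h=z^T-z^0$ and $N=\|g(z^0)\|_1$. We may assume that $T\ge1$ and $N>0$. Put

$$Z=f(z^0)-f(z^T)+\tfrac12h'Gh=-g(z^0)'h\le N\|h\|_\infty.$$

Since $|G_ih|^2\le G_{ii}\,h'Gh$, we have $\rho_T\le2N/\nu+2\sqrt{2Z/\nu}$. By (5) and the Cauchy–Schwarz inequality, $\sum_{t<T}c_t\le\sqrt{2TZ/\nu}$. With $\zeta=\sqrt{\nu Z}/N$, Lemma 1 now gives

$$\zeta^2\le2R+\sqrt2R(2+\sqrt T)\zeta.$$

Hence $\zeta^2\le4R+2R^2(2+\sqrt T)^2\le19R^2T$. ∎

## Appendix III: Proof of Theorem 2

Implied constants depend only on the training set and $\beta$. The entries of $G$ are bounded and $\nu\ge1$. By Section IV-C, Lemma 1 holds with one value of $R$ for all $C$, all $U$, and all core sets.

*Part 1:* Pad all iterates with zeros, and put $X=1+\max_{t\le T}\|z^t\|_\infty$. From $f(z^t)\le f(z^0)=O(1)$ we get $(z^t)'Gz^t\lesssim X$. Thus, all gradients are $O(\sqrt X)$, and so is $\rho$ on any core set. Moreover, $f(z)\ge-p'z$ gives $f(z^0)-f(z^T)\lesssim X$. By (5), $\sum_{t<T}c_t\lesssim\sqrt{TX}$.

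Apply Lemma 1 to each of the at most $m$ greedy runs, stopping at the time that attains $X$. This gives $X\lesssim\sqrt X+\sqrt{TX}$, and so $X\lesssim T+1$. The dual objective is at most $2p'z^T\lesssim X$.

*Part 2:* Optimizing one coordinate shows that $P\ge1/3$. Let $z\ne0$ be feasible with $f(z)\le0$, so that $z'Gz\le2p'z$. Optimizing along the ray through $z$ gives

$$P\ge(p'z)^2/(z'Gz)\ge p'z/2.$$

Thus $\|\alpha\|_1\le2P$ and $z'Gz\le4P$. By (3), $\|\gamma\|\le2\sqrt P+2P$. Hence the iterates, their gradients, and the optimum $z^*$ all have norm $O(P)$.

At $z=z^t$, convexity gives $f(z)-f(z^*)\le\sum_ig_i(z)(z_i-z_i^*)$. If $\Delta_i^{\omega=2}$ is not clipped, then $|g_i|\lesssim\rho_t$. If it is clipped, then $g_i>0$ and $z_i-z_i^*\le z_i\le\rho_t$. Every term is therefore at most $O(P\rho_t)$.

While the dual objective is below $P/2$, we have $f(z)-f(z^*)>P/4$, and so $\rho_t\gtrsim1$. By (5), each such update lowers $f$ by a constant. Since $f\ge-P/2$, there are $O(P)$ of them. ∎

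## Appendix IV: Proofs of Theorem 3 and Corollary 1

Implied constants are independent of $\lambda$, $\epsilon$, and the run. The eigenvalues of $G$ are either of order $\lambda$ or of order 1. The invariant subspace $V$ of the small ones converges to the null space of $G_0$. When $V$ is a line, let $v$ be a unit vector in it with $p'v>0$, and let $\lambda_1$ be its eigenvalue.

In case (b), $G^{-1}p=(p'v/\lambda_1)v+O(1)$ is feasible. In both cases, therefore, the optimum is $z^*=G^{-1}p$, and the gap is

$$E(z)=\tfrac12(z-z^*)'G(z-z^*).$$

It satisfies $\|g\|^2\ge2\lambda E$ everywhere, and $E\asymp1/\lambda$ on bounded sets.

*1) Greedy runs in case (a).* Write $E=Q+H$, where $Q$ and $H$ are the contributions of $V$ and $V^\perp$. Since $\rho\asymp\|g\|$,

$$\|\nabla Q\|^2\lesssim\lambda E,\qquad H\lesssim\rho^2\lesssim H+\lambda E.\tag{9}$$

Call a time $u$ *calm* if $\rho_u\le B\sqrt{\lambda E_u}$, where the constant $B$ is large enough that time $0$ is calm. Given $t>0$, let $u<t$ be the last calm time, and put $r=\sqrt{\lambda E_u}$. We prove by induction on $t$ that $\rho_t\lesssim r$ and $E_t\ge E_u/4$.

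For $u<j<t$, the time $j$ is not calm, so the induction hypothesis gives $\rho_j\ge Br/2$. With $\sigma=\sum_{u<j<t}c_j$, inequality (5) yields

$$E_u-E_t\ge\nu Br\sigma/8.\tag{10}$$

Convexity of $Q$, together with (9), Property 1, and Lemma 1, gives

$$H_t+E_u-E_t=H_u+Q_u-Q_t\le H_u+A_1r(\rho_t+c_u+\sigma),$$

where $A_1$ does not depend on $B$. Choose $B\ge16A_1/\nu$. By (10), the term containing $\sigma$ is at most $(E_u-E_t)/2$. Since $u$ is calm, $H_u\lesssim r^2$ and $c_u\lesssim r$. Thus

$$H_t+\tfrac12(E_u-E_t)\lesssim r^2+r\rho_t.$$

By (9), $\rho_t^2\lesssim r^2+r\rho_t$, so $\rho_t\lesssim r$. Then $E_u-E_t\lesssim\lambda E_u$, which completes the induction for small $\lambda$.

We conclude that $\rho_t^2\asymp\lambda E_t$ at all times. Without constraints, $\ell_t=\omega_td_t$ and $\rho_t=2d_t$. Hence (5) gives

$$E_t-E_{t+1}\asymp\omega_t(2-\omega_t)\lambda E_t,\tag{11}$$

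and part 1 follows.

*2) Cyclic SOR in case (a).* Write $G=D+L+L'$, with $D$ diagonal and $L$ strictly lower triangular. Put $J=L-L'$ and $\tau=\sqrt\lambda$. Let the error before sweep $k$ be $a_kv+h_k$, with $h_k\perp v$. The displacement $s_k$ of that sweep satisfies

$$(\tau D+G+J)s_k=-2G(a_kv+h_k).\tag{12}$$

In particular, $\|h_k\|\lesssim\|s_k\|$. By the identity in (5), the sweep lowers $f$ by at least $\tau\nu\|s_k\|^2/2$. This last bound also holds with clipping.

Let $N=\lceil1/\tau\rceil$. Take a block of $3N$ sweeps, and put $q^2=N^{-1}\sum\|s_k\|^2$, so that $\sum\|s_k\|\le\sqrt3Nq$. Choose $i$ in the first third of the block and $j$ in the last third, with $\|s_i\|,\|s_j\|\le q$.

Multiply (12) by $v'$ and sum over $i\le k<j$. Since $v'Jv=0$, the terms involving $J$ telescope to $v'J(h_j-h_i)$. Therefore

$$\lambda_1\Big|\sum_{i\le k<j}a_k\Big|\lesssim\tau Nq+q\lesssim q.$$

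Also, $|a_k-a_j|\lesssim Nq$ and $\lambda N^2\asymp1$. It follows that $\lambda N|a_j|\lesssim q$, so the gap before sweep $j$ is $O(q^2)$. The block lowers the gap by $\Omega(q^2)$, and hence by a constant factor. This proves part 2.

*3) Case (b).* All iterates and all candidate updates with $\omega\le2$ lie in the level set $\{f\le f(z^0)\}$. Write a point of this set as $av+h$, with $h\perp v$. Then $\|h\|^2\lesssim1+|a|$. If one of its first $m$ coordinates is zero, then $|a|\lesssim\|h\|$, so the point is bounded. Furthermore, if two points of the level set differ in one coordinate and one is bounded, so is the other.

Consequently, there is a bounded feasible set $\mathcal B$, independent of $\lambda$, that contains:

- the starting point $z^0$;
- every iterate at which a candidate with factor 2 is clipped;
- the starting point of every sweep containing a clipped update.

On $\mathcal B$, we have $v_0'g=-v_0'p+O(\lambda)$. Some coordinate $i$ thus has $-v_{0,i}\,g_i\gtrsim1$. Its update cannot be clipped, so $\rho\gtrsim1$ on $\mathcal B$.

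For a greedy run, $\rho_t^2\gtrsim\lambda E_t$ now holds both inside and outside $\mathcal B$, and (5) gives the sufficiency in part 1. For necessity, let $u\le T$ be the last time in $\mathcal B$. Since $E_u=E_0-O(1)$, the inequality $E_T\le E_0/2$ forces $u<T$. The point $z^{u+1}$ is bounded, so $E_{u+1}\ge\frac34E_0$. The remaining updates form an unconstrained greedy run, to which (11) applies.

For cyclic SOR, choose a constant $F$ with $f\ge-F$ on $\mathcal B$. Consider a sweep that starts with $f\ge-F$. If it has no clipping, (12) gives $\|s_k\|\gtrsim\|g\|\ge\sqrt{2\lambda E}\gtrsim1$. Otherwise, it starts in $\mathcal B$. Then either the coordinate $i$ found above moves by $\Omega(1)$, or the earlier updates change $g_i$ by $\Omega(1)$. Again $\|s_k\|\gtrsim1$.

Each such sweep lowers $f$ by $\Omega(\tau)$. After $O(1/\tau)$ sweeps, $f<-F$ and clipping never recurs. Step 2 then applies.

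*4) Arbitrary orders.* In the level set, $z'Gz\lesssim1+\|z\|$. Every update thus has length $O(\sqrt{1+\|z\|})$. It follows that $\|z^T\|\lesssim1+T^2$, and so $E_0-E_T\lesssim1+T^2$. As $E_0\asymp1/\lambda$, part 3 follows. ∎

*Proof of Corollary 1:* As $\beta\to0$, we have $K\to I$. Identify the span of the patterns with $\mathbb R^m$ by taking $\Phi=K^{1/2}$. First consider $K=I$ and $1/C=0$.

The first matrix is $I+yy'$. Its solution is $\alpha=\mathbf 1-by>0$, where $b=y'\alpha=y'\mathbf 1/(m+1)\ne0$. By (3), the second matrix is then positive definite. Its solution is unique, and so is invariant under permutations within each class. The optimality conditions give $y_i(w'\varphi(x_i)+b)\ge1$ for its hyperplane $(w,b)$, and so $w\ne0$. Hence $u_1,u_2$ span the plane of vectors that are constant on each class.

The minimizer of a strongly convex QP over a fixed closed convex set is locally Lipschitz in its matrix. Thus, $u_1$, $u_2$, and the third matrix are Lipschitz in $(K,1/C)$ near $(I,0)$. For fixed $K$, the third matrix is therefore $G_0+O(1/C)$.

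By (3), the null vectors of $G_0$ correspond to those $\alpha$ with $\Phi Y\alpha\in\operatorname{span}(u_1,u_2)$ and $y'\alpha=0$. A nonzero one always exists. At $K=I$, they form the line spanned by the vector whose $i$th entry is the reciprocal of the size of the class of $x_i$. By continuity, they still form a line spanned by a positive vector when $K$ is near $I$.

Finally, (3) and $\|\gamma\|\le\|\Phi Y\alpha+U\gamma\|+\sqrt m\|\alpha\|$ give $G\succeq I/((2m+1)C)$. So case (b) holds with $\lambda=1/((2m+1)C)$, and $P=2E_0\asymp C$. Section IV-C excludes nonzero integer null vectors, and Theorem 3 applies. ∎

## Appendix V: Proof of Theorem 4

Suppose that rigidity fails for some $\kappa$. By loop erasure, there is a $\delta$-flat path with $2n$ edges. Define the *excess* of a path as its number of edges minus its number of distinct directions. Choose a shortest nonempty subpath whose length $L$ and excess $X$ satisfy $X\ge L/4$. One exists because the whole path qualifies.

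Two adjacent edges of a path with the same direction have the same sign, which violates flatness. Hence $L\ge3$. Minimality gives $X-1<(L-1)/4$, and so $2X<L$.

Call an edge *single* if its direction occurs only once in the subpath. At most $2X$ edges are not single. Their maximal consecutive blocks are proper subpaths, so the total excess of these blocks is less than $X/2$.

There are exactly $X$ pairs of successive occurrences of a direction. The number of pairs lying within a block equals the excess of that block. The number $N$ of pairs that enclose a single edge therefore satisfies $N>X/2\ge L/8$.

Take such a pair, with direction $i$, and choose an enclosed single edge, with direction $j$. The flatness inequality of the pair contains $W_{ij}$ with coefficient $\pm1$. None of the other $N-1$ inequalities contains this entry: the other pairs in direction $i$ do not enclose that edge, and there is no pair in direction $j$. The coefficient of $\kappa$ in each inequality is $0$ or $\pm1$.

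Suppose first that $N\ge2$. Round $\kappa$, with error at most $\delta n$, to a fixed grid of at most $1/\delta$ points. The $N$ inequalities then hold with tolerance $2\delta n$. Fix the subpath and the grid point, and condition on all entries except the $N$ chosen ones. The inequalities hold with probability at most $(4\delta n\phi)^N$. Up to translation, there are at most $(2n)^{8N}$ paths of length less than $8N$. The total probability of this case is thus at most

$$\frac1\delta\sum_{N\ge2}\big(2(2n)^9\phi\delta\big)^N\le8(2n)^{18}\phi^2\delta.$$

If $N=1$, then $X=1$ and $L\le4$, so the pair encloses at most two edges. A nonzero coefficient of $\kappa$ would give $|G_i(\mu-\tilde\mu)|\ge\kappa-2>\delta\kappa$. The inequality therefore has a left side that does not involve $\kappa$, and no grid is needed. As $\phi\ge1/2$, this case has probability at most $(2n)^8\cdot2\delta n\phi\le(2n)^{18}\phi^2\delta$.

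The two bounds sum to $9(2n)^{18}\phi^2\delta=1/(2n)$. ∎
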